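# Convex Neural Networks with One Spare Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

Bengio, Le Roux, Vincent, Delalleau and Marcotte proved two theorems about networks with an $L^1$ penalty on the output weights. For the hinge loss and $n$ examples, $n+1$ hidden units suffice in both the training problem and its dual. Moreover, an incremental algorithm stops at a global optimum. We prove the first theorem, with $n$ in place of $n+1$, from one linear dependence and one derivative. Existence of an optimum and strong duality come out of the same argument. We also prove the second theorem in a few lines, for every convex loss, by the classical tangent inequality.

## 1 Introduction

The purpose of this note is to give short, self-contained proofs of the two theorems of (Bengio et al., 2006), whose numbering we keep. Theorem 3.1 says that a convex program over all possible hidden units is solved by an ordinary finite neural network (NN). Theorem 4.1 says that an optimum can be recognized by a test on single units.

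The simplification we claim over earlier work concerns Theorem 3.1: **a single least-squares problem gives existence, finite width and duality together**. For Theorem 4.1, our proof is much shorter than the original and allows losses with kinks. It is, however, the standard first-order argument, so it matches the simplest known proof and does not improve on it.

**Semi-Infinite Programs, Representer Theorems, and Games**

Following (Rätsch, Demiriz and Bennett, 2002), the original proof of Theorem 3.1 uses linear programming duality and quotes a reduction theorem of (Hettich and Kortanek, 1993), which contains the difficulty. Later proofs bound the width through Carathéodory's theorem (Rosset et al., 2007; Bach, 2017) or through extreme points (Boyer et al., 2019). These arguments give the primal half of the statement, and the dual half needs a duality theorem as well. The shortest earlier route we know to both halves is the one used for games in (Blackwell and Girshick, 1954), which combines Carathéodory's theorem with separation.

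Our individual steps all have precedents. The linear dependence is the elimination step in Carathéodory's proof. Reading a dual vector off a least-squares residual is familiar from the minimax theorem (von Neumann and Morgenstern, 1944) and Farkas' lemma (see Kager, 2022). Slack variables are treated as extra features in (Freund and Schapire, 1999). The closest idea is that of (Haeffele and Vidal, 2015), in the line of (Burer and Monteiro, 2005): for a differentiable loss, a local minimum with an unused unit is global. Our contribution is to apply this idea to a squared constraint violation, with the dual value as a budget. It then handles the hinge loss and replaces the classical theorems.

## 2 Core Ideas

Informally, a hidden unit is just the vector of its $n$ values on the training set. Among $n+1$ such vectors, one can always be switched off at no cost. The best combination of $n+1$ units therefore has a **spare unit**, which we may replace by any other. This is enough to compare it with networks of every size.

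**Definition 2.1.** *Fix examples $(x_t,y_t)$, $1\le t\le n$, a loss $Q:\mathbb R\times\mathbb R\to\mathbb R$ convex in its first argument, and $\lambda>0$. Identify a hidden unit $h$ with $(h(x_1),\dots,h(x_n))$, and let $\mathcal H\subset\mathbb R^n$ be a bounded set of units. A* network *is a summable family of weights $w_h\ge0$, $h\in\mathcal H$. Its output and cost are*

$$f_w=\sum_h w_h\,h,\qquad C(w)=L(f_w)+\lambda\|w\|_1,\qquad\text{where } L(f)=\sum_t Q(f_t,y_t).$$

Signed weights are covered by taking $\mathcal H$ closed under negation. A negative weight on $h$ is then a positive weight on $-h$, with the same output and cost. Finite measures on $\mathcal H$ are also covered: read sums over $h$ as integrals.

Both theorems use the following lower bound, which is weak duality.

**Lemma 2.2.** *Suppose that $L(f)\ge b+q\cdot f$ for all $f\in\mathbb R^n$, and that $\lambda+q\cdot h\ge0$ for all $h\in S\subset\mathcal H$. Then $C(u)\ge b$ for every network $u$ with units in $S$.*

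*Proof.* $C(u)\ge b+q\cdot f_u+\lambda\|u\|_1=b+\sum_h u_h(\lambda+q\cdot h)\ge b$. $\square$

## 3 At Most $n$ Hidden Neurons

Let $Q(\hat y,y)=\max(0,1-y\hat y)$, and write $(Z_h)_t=y_th(x_t)$ and $\mathbf 1=(1,\dots,1)$. For $S\subset\mathcal H$, consider the program

$$(P_S):\qquad \nu(S)=\max\{\alpha\cdot\mathbf 1\;:\;\alpha\in[0,1]^n,\ \ \alpha\cdot Z_h\le\lambda\ \text{ for all } h\in S\}.$$

The dual problem of Bengio et al. is $(P_{\mathcal H})$, with the non-negativity of the multipliers written out. Put $\nu=\nu(\mathcal H)\ge0$.

If $\alpha$ is feasible for $(P_S)$, then $L(f)\ge\sum_t\alpha_t(1-y_tf_t)$, so Lemma 2.2 applies with $b=\alpha\cdot\mathbf 1$ and $q_t=-\alpha_ty_t$. Since dropping constraints cannot lower a maximum,

$$\nu\le\nu(S)\le C(u)\qquad\text{for every network $u$ with units in $S$.}\tag{1}$$

**Theorem 3.1.** *If $\mathcal H$ is compact, there are a set $S$ of at most $n$ units and a network $w$ with units in $S$ such that*

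$$\nu(\mathcal H)=\nu(S)=C(w)=\min_u C(u).$$

*Proof.* Let $e_1,\dots,e_n$ be the coordinate vectors, and let $A=\{Z_h/\lambda:h\in\mathcal H\}\cup\{e_1,\dots,e_n\}$. The constraints of $(P_{\mathcal H})$ say that $\alpha\ge0$ and $\alpha\cdot a\le1$ for all $a\in A$. Among the combinations

$$p=\sum_{j=0}^n c_ja_j,\qquad a_j\in A,\quad c_j\ge0,\quad\sum_jc_j\le\nu,\tag{2}$$

choose by compactness one that minimizes $\|r\|_2^2$, where $r=(\mathbf 1-p)_+$ is the coordinatewise positive part.

*One term is spare.* There is a nontrivial relation $\sum_jd_ja_j=0$. Choose its sign so that $\sum_jd_j\ge0$; then some $d_j$ is positive. Replace $c$ by $c-\tau d$, where $\tau=\min_{d_j>0}c_j/d_j$. This preserves $p$ and the conditions in (2), and makes one coefficient zero.

*The residual vanishes.* Using the spare term, $(1-\theta)p+\theta\nu a$ has the form (2) for all $a\in A$ and $\theta\in[0,1]$. The derivative of the objective at $\theta=0$ is $2r\cdot(p-\nu a)$, and it must be non-negative. Hence $\nu m\le r\cdot p$, where $m=\max_{a\in A}r\cdot a$. If $r\neq0$, then $m\ge\max_tr_t>0$ and $r/m$ is feasible for $(P_{\mathcal H})$. Therefore

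$$r\cdot\mathbf 1\le\nu m\le r\cdot p,$$

which contradicts $r\cdot(\mathbf 1-p)=\|r\|_2^2>0$. So $p\ge\mathbf 1$.

*Reading off the network.* Interpret each nonzero term $c_jZ_h/\lambda$ of $p$ as a weight $c_j/\lambda$ on $h$, and let $\xi\ge0$ be the sum of the remaining terms $c_je_t$. This gives a network $w$ on a set $S$ of at most $n$ units. The inequality $p\ge\mathbf 1$ says that $y_t(f_w)_t+\xi_t\ge1$ for all $t$, so

$$C(w)\le\sum_t\xi_t+\lambda\|w\|_1=\sum_jc_j\le\nu.$$

Inequality (1), applied to $S$ and to $\mathcal H$, gives all the equalities. $\square$

The classical route proves Carathéodory's theorem by induction, deduces that a convex hull is closed, and then separates that hull from another convex set. Here one elimination and one derivative act on the same minimizer. There is no induction, convex hull, separation theorem or compactness in a space of measures.

**Scope of the Hypothesis**

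The set $\mathcal H$ is compact when it is finite, as it is for sign units. It is also compact when the units depend continuously on a compact index set. These are the two cases of the original theorem, where continuity is implicit.

Compactness cannot be dropped. Take unrestricted tanh units with $n=1$, $y_1=1$ and $\lambda=1/2$. Then $\mathcal H=(-1,1)$ and $\nu=1/2$, whereas $\nu(S)>1/2$ for every finite $S$. For such units the theorem applies to the closure of $\mathcal H$.

The bound $n$ is sharp. For $\mathcal H=\{\pm e_1,\dots,\pm e_n\}$, $y=\mathbf 1$ and $\lambda<1$, the problem separates by coordinates, and the only optimum puts weight $1$ on every $e_t$.

## 4 The Incremental Algorithm

We return to an arbitrary convex loss. The units are now $h(x)=s(v\cdot(x,1))$, with $s=\operatorname{sign}$ or $s=\tanh$. Thus $\mathcal H=-\mathcal H$. (Under the conventions $\operatorname{sign}(0)=\pm1$, first shift the bias slightly to remove ties on the data.) Compactness is not assumed.

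The algorithm fits signed weights $w_1,\dots,w_i$ until the partial derivatives of $C$ vanish. With $q_t=Q'((f_w)_t,y_t)$, this means

$$q\cdot h_j+\lambda\sigma_j=0\qquad(1\le j\le i),\tag{3}$$

where $\sigma_j=\operatorname{sign}(w_j)$ if $w_j\ne0$, and $\sigma_j\in[-1,1]$ otherwise. At a kink of $Q$, the number $q_t$ is the subgradient with which the fitting step achieves (3).

---

**Algorithm ConvexNN** (Bengio et al., 2006)

**(1)** Start with $i=1$ and a constant unit $h_1$.

**(2)** Fit $w_1,\dots,w_i$, optionally retuning the input weights, so that equation (3) holds.

**(3)** If $\sup_{h\in\mathcal H}q\cdot h\le\lambda$, **stop** and return $w$.

**(4)** Add a unit $h_{i+1}$ that violates this test, maximizing $q\cdot h$ if a maximizer exists. Increase $i$ and go to step 2.

---

The original test is printed with $<\lambda$. By equation (3), any nonzero weight provides a unit $\pm h_j$ whose correlation with $q$ is exactly $\lambda$, so the strict test can succeed only at $w=0$. We therefore use $\le\lambda$. The optimality proof below applies unchanged whenever the strict test succeeds.

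**Theorem 4.1.** *If ConvexNN stops, it returns a global minimizer of $C$. Conversely, for differentiable $Q$, it stops as soon as step 2 produces a global minimizer.*

*Proof.* Multiplying (3) by $w_j$ and summing gives $-q\cdot f_w=\lambda\|w\|_1$. The tangent inequality for $L$ therefore reads

$$L(f)\ge L(f_w)+q\cdot(f-f_w)=C(w)+q\cdot f\qquad\text{for all } f.\tag{4}$$

The stopping test, applied to $-h$, gives $\lambda+q\cdot h\ge0$ for every $h\in\mathcal H$. By Lemma 2.2, $C(u)\ge C(w)$ for every network $u$.

Conversely, if $Q$ is differentiable and $q\cdot h>\lambda$, adding a weight $\delta>0$ on $-h$ changes the cost by at most $\delta(\lambda-q\cdot h)+o(\delta)$. This is negative for small $\delta$, so $w$ is not a minimizer. $\square$

This is the usual optimality certificate for an $L^1$ penalty. Versions for infinite dictionaries and smooth losses appear in (Dudík, Harchaoui and Malick, 2012) and (Bredies et al., 2021, Propositions 2.3 and 3.1).

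**Termination**

The original proof treats a run that has stopped, and does not ask whether every run does. For completeness we address this with the cutting-plane argument of (Kelley, 1960).

**Proposition 4.2.** *Suppose the input weights are not retuned. With sign units, ConvexNN stops after finitely many steps. With tanh units and $Q\ge0$, it does so if the threshold in step 3 is raised to $\lambda+\epsilon$ with $\epsilon>0$, and then $C(w)\le(1+\epsilon/\lambda)\inf_uC(u)$.*

*Proof.* By (3), every unit already present satisfies $q\cdot h_j\le\lambda$. Each inserted unit is therefore new, and for sign units $\mathcal H$ is finite.

For the second claim, let $M=\max_{\|f\|_2\le1}L(f)$. Since $C(w)\ge0$, inequality (4) gives $\|q\|_2\le M$ at every step. An inserted unit $h$ thus satisfies $\epsilon<q\cdot(h-h_j)\le M\|h-h_j\|_2$ for all earlier $h_j$. A bounded subset of $\mathbb R^n$ contains no infinite sequence separated in this way. At termination, Lemma 2.2 with $\lambda+\epsilon$ in place of $\lambda$ gives $C(w)\le L(f_u)+(\lambda+\epsilon)\|u\|_1\le(1+\epsilon/\lambda)C(u)$ for every $u$. $\square$

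## 5 Conclusion

The finite-width theorem for convex NNs, including its dual form, follows from a least-squares problem with $n+1$ terms. Linear dependence frees one term, and varying that term forces the residual to vanish. What remains is an optimal network with at most $n$ units. The stopping theorem needs only a tangent to the loss, whose intercept after fitting is the cost of the current network.

## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18:1–53.

Bengio, Y., Le Roux, N., Vincent, P., Delalleau, O., and Marcotte, P. (2006). Convex neural networks. In *Advances in Neural Information Processing Systems 18*, pages 123–130.

Blackwell, D. and Girshick, M. A. (1954). *Theory of Games and Statistical Decisions*. Wiley.

Boyer, C., Chambolle, A., De Castro, Y., Duval, V., de Gournay, F., and Weiss, P. (2019). On representer theorems and convex regularization. *SIAM Journal on Optimization*, 29(2):1260–1281.

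Bredies, K., Carioni, M., Fanzon, S., and Walter, D. (2021). Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. arXiv:2110.06756.

Burer, S. and Monteiro, R. D. C. (2005). Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, 103:427–444.

Dudík, M., Harchaoui, Z., and Malick, J. (2012). Lifted coordinate descent for learning with trace-norm regularization. In *Proceedings of AISTATS 2012*, pages 327–336.

Freund, Y. and Schapire, R. E. (1999). Large margin classification using the perceptron algorithm. *Machine Learning*, 37:277–296.

Haeffele, B. D. and Vidal, R. (2015). Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540.

Hettich, R. and Kortanek, K. (1993). Semi-infinite programming: theory, methods, and applications. *SIAM Review*, 35(3):380–429.

Kager, W. (2022). A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678.

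Kelley, J. E. (1960). The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8(4):703–712.

Rätsch, G., Demiriz, A., and Bennett, K. P. (2002). Sparse regression ensembles in infinite and finite hypothesis spaces. *Machine Learning*, 48:189–218.

Rosset, S., Swirszcz, G., Srebro, N., and Zhu, J. (2007). $\ell_1$ regularization in infinite dimensional feature spaces. In *Proceedings of COLT 2007*.

von Neumann, J. and Morgenstern, O. (1944). *Theory of Games and Economic Behavior*. Princeton University Press.
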